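# A Zero–Half–One Law for Safe AI Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining an AI system on feedback from strategic users can stall at a suboptimal model, or it can make the model worse. Both failures are known for greedy retraining. We ask whether *any* algorithm avoids both. We work in the retraining game, where the designer deploys one deterministic map from $K$ prompts to answers in each round, and users with hidden intents best-respond. An algorithm is *$\delta$-safe* if, at a fixed confidence level above one half, all the models it deploys keep a $1-\delta$ fraction of the initial utility.

We determine the worst-case fraction of the optimal utility that a $\delta$-safe algorithm can reach as $K\to\infty$, with no limit on time or on the numbers of intents and answers. It tends to $0$ if $\delta\le(1-\Omega(1))/K$, to $1/2$ if $1/K<\delta=o(1/\sqrt K)$, and to $1$ if $\delta=\omega(1/\sqrt K)$. For $K^{-1/2}\le\delta\le1/8$, the remaining gap is $e^{-\Theta(\delta^2K)}+\tilde\Theta(1/(\delta K))$. With deterministic rewards, exact optimality is possible if and only if $\delta\ge1-1/K$. The impossibility results hold even with full feedback. For constant $\delta,\varepsilon$ and large $K$, a safe polynomial-time algorithm reaches $1-1/e-\varepsilon$.

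## 1 Introduction

A deployed model shapes the data on which its successor is trained. Users choose the prompts that work best with the current model, and the designer sees their prompts and rewards but not their intents. The paper *Failure Modes in AI Retraining Dynamics* (Anonymous, 2027; henceforth [FM]) models this loop as a common-interest game. It shows that greedy retraining suffers *optimization failures*, where it never reaches the optimum, and *model deterioration*, where it ends below its starting point.

These results leave open whether the fault lies with the greedy rule or with the loop itself. If only the limit matters, there is a trivial remedy: deploy every possible model and keep the best. But this exposes users to arbitrarily bad models along the way. We therefore ask:

> *How close to the optimum can a designer get without ever deploying a model much worse than the initial one?*

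Let $\rho(K,\delta)$ be the best fraction of the optimum that an algorithm can guarantee if no deployed model may lose more than a $\delta$ fraction of the initial utility. Our main result is that $\rho$ has three phases.

**Theorem 1.1 (Zero–half–one law).** *Fix the failure probability $\beta\in(0,1/2)$ in Definition 2.1. As $K\to\infty$, with $\delta=\delta_K\in[0,1)$,*

$$
\rho(K,\delta)\longrightarrow
\begin{cases}
0 & \text{if } \limsup\delta K<1,\\
1/2 & \text{if } \delta K>1 \text{ and } \delta\sqrt K\to0,\\
1 & \text{if } \delta\sqrt K\to\infty.
\end{cases}
$$

*Moreover, there are absolute constants $c,c'>0$ such that, for $K^{-1/2}\le\delta\le1/8$,*

$$
c\left(e^{-c'\delta^2K}+\frac1{\delta K}\right)\le1-\rho(K,\delta)\le64\,e^{-\delta^2K/4800}+\frac{23\ln(4K/\beta)}{\delta K}.
$$

This combines Theorems 3.3–3.5, 4.1 and 4.2. The algorithms allow noisy rewards and arbitrary tie-breaking by users. The impossibility results hold with deterministic rewards and full feedback. So although full feedback removes deterioration from the greedy dynamics [FM], it does not remove the conflict between the two failure modes.

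To see where the phases come from, note that a budget $\delta$ lets the designer use about $\delta K$ prompts for experiments. One experimental prompt suffices for local search, which reaches half of the optimum. Doing better may require replacing most of the model at once, because the intermediate models are unsafe. The designer must then certify the new model *before* deploying it, which means learning whether its answers serve different users or the same ones. With hidden intents, this takes about $\sqrt K$ experimental prompts running together.

We prove two further results. First, with deterministic rewards, optimization failure can be avoided on all instances exactly when $\delta\ge1-1/K$ (Theorems 3.6 and 4.4). A designer who insists on the exact optimum must risk losing almost everything. Second, for constant $\delta,\varepsilon$ and large $K$, a safe algorithm reaches $1-1/e-\varepsilon$ in polynomial time (Theorem 4.3). The constant $1-1/e$ is the computational limit even for a known instance without any safety constraint.

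**Scope.** Safety is required in each round, and, as in [FM], all users face one deterministic answer policy. Our impossibility results do not cover safety on average, split traffic, or randomized answers. The instances behind the middle phase are very large, which is unavoidable once $\delta K\gg\log K$ (Proposition 4.5). Constants are not optimized.

### 1.1 Related Work

**Retraining and greedy bandits.** The game and both failure modes are due to [FM], building on failure results for greedy bandits (Banihashem et al., 2023; Slivkins et al., 2025). Narang et al. (2026) exhibit a related trap for gradient learners whose users choose among them. These negative results concern particular learning rules, whereas ours apply to all safe algorithms.

**Safe exploration.** Conservative bandits protect the cumulative reward (Wu et al., 2016). Per-round constraints have been studied for Gaussian-process and linear models (Sui et al., 2015; Moradipari et al., 2020). The closest work is Katariya et al. (2019), who explore by interleaving a few new items with a baseline set. Our experiments have the same form. In their setting each item has its own value, so interleaving can find the optimum. In ours, the value of an answer depends on the other answers through the users' choices.

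**Submodular maximization.** The designer's objective is a facility-location function. The ratios $1-1/e$ for greedy selection and $K/(2K-1)$ for local search are due to Nemhauser et al. (1978), and Feige (1998) proved the hardness of exceeding $1-1/e$. Pasteris et al. (2024) give bandit algorithms for such objectives without a safety constraint.

**Approximate inclusion–exclusion.** The scale $\sqrt K$ originates with Linial and Nisan (1990), who showed that intersections of about $\sqrt K$ sets are what one needs to approximate a union of $K$ sets; see also Kahn et al. (1996) and Buhrman et al. (1999). Chierichetti et al. (2024) found this scale in learning choice models from small slates. Our moment-matching construction adapts Špalek's (2008) dual polynomial for OR. Our estimator follows the complex-analytic approach to population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

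These results do not settle our question, because small sets of answers are generally unsafe to deploy. Most existing answers must stay in place, and they mask the users they serve. Conversely, a safe designer can use what it learns to justify larger experiments, and a lower bound must rule this out. Dealing with these two issues produces the plateau at $1/2$ and the term $1/(\delta K)$.

## 2 Model and Preliminaries

**The retraining game.** We use the model of [FM]. There is a set $I$ of $n$ intents, a set $A$ of $m$ answers, and $K\ge2$ prompts. Giving answer $a$ to intent $i$ yields an independent reward in $[0,1]$ with mean $\mu_{i,a}$. We assume that each answer has positive mean reward for some intent.

In round $t$ the designer deploys an answer policy $\pi^t:[K]\to A$. Each intent $i$ appears once and picks a prompt $p$ maximizing $\mu_{i,\pi^t(p)}$. The tie-breaking rule is part of the instance. The designer sees the multiset of (prompt, answer, reward) triples. Under *full feedback*, it also sees, for each prompt $p$ and each answer $a$, the multiset of rewards that the users at $p$ would get from $a$.

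**Initial data.** A surjective map $\pi^{\mathrm{init}}_{\mathtt P}:I\to[K]$ and an integer $n_0\ge1$ are fixed. For each pair $(i,a)$, the designer starts with $n_0$ reward samples labeled only by $(\pi^{\mathrm{init}}_{\mathtt P}(i),a)$. The *initial model* $\pi^1$ gives each prompt an answer with the highest sample mean.

**Utility.** The per-user utility of a policy depends only on its range. For $X\subseteq A$, let

$$
V(X)=\frac1n\sum_{i\in I}\max_{a\in X}\mu_{i,a},\qquad V(\emptyset)=0.
$$

Write $V(\pi)=V(\pi([K]))$ and $V_0=V(\pi^1)>0$. The benchmark $V^*=\max_{|X|\le K}V(X)$ is the optimal Nash value of [FM], divided by $n$. *Optimization failure* is the event that the time-averaged utility eventually stays bounded away from $V^*$.

Let $\nu$ be the uniform probability measure on $I\times[0,1]$. Say that $a$ *covers* the point $(i,z)$ if $\mu_{i,a}>z$. Then $V(X)$ is the $\nu$-measure of the points covered by $X$. In particular, $V$ is monotone and submodular.

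**Safety.** An algorithm is any randomized, history-dependent rule for choosing policies. Fix $\beta\in(0,1/2)$.

**Definition 2.1.** Let $\delta\in[0,1)$. A policy $\pi$ is *safe* if $V(\pi)\ge(1-\delta)V_0$. An algorithm is *$\delta$-safe* if, on every instance with $K$ prompts, with probability at least $1-\beta$, all the policies it deploys are safe. It *attains ratio $\rho$* if, on every such instance, with probability at least $1-\beta$,

$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}V(\pi^t)\ge\rho V^*.
$$

Let $\rho(K,\delta)$ be the supremum of the ratios attained by $\delta$-safe algorithms.

## 3 Optimization Failures

In this section we show that safety forces optimization failure. All instances have deterministic rewards, and users break ties toward the lowest-index prompt. **Every result in this section holds even under full feedback.** Each proof constructs two instances that only an unsafe deployment can tell apart.

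**Definition 3.1.** Instances $\mathcal I^+,\mathcal I^-$ with the same $n,A,K$, and with utilities $V^+,V^-$, are *twins* if:

1. they have the same initial data and initial model;
2. the initial model is optimal in $\mathcal I^-$;
3. every policy that is safe in $\mathcal I^-$ produces the same full feedback in both.

Feedback determines utility, so twins have the same $V_0$.

**Lemma 3.2.** *If $\mathcal I^\pm$ are twins, then with probability at least $1-\beta$, a $\delta$-safe algorithm run on $\mathcal I^+$ never exceeds utility $V_0$. Hence $\rho(K,\delta)\le V_0/V^+(X)$ for every nonempty $X$ with $|X|\le K$.*

*Proof.* Run the algorithm on both instances with the same random seed. With probability at least $1-\beta$, the run on $\mathcal I^-$ uses only safe policies. On this event the two runs coincide, by induction on rounds. So $V^+(\pi^t)=V^-(\pi^t)\le V_0$ for all $t$. The second claim follows because $\beta<1/2$. ∎

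**Failure without an experimental prompt.** Below $\delta=1/K$, the designer may be unable to remove even one answer.

**Theorem 3.3.** *If $\delta<1/K$, then $\rho(K,\delta)\le\dfrac1{K(1-\delta K)}$.*

**Failure with few experimental prompts.** A budget of $o(\sqrt K)$ prompts is asymptotically no better than a budget of one.

**Theorem 3.4.** *If $\delta\ge1/K$, then $\rho(K,\delta)\le\frac12+7(\delta^2K)^{1/4}$.*

*Proof Sketch.* The initial answers serve half of the users. There are $K$ challenger answers. In $\mathcal I^+$ they serve nearly disjoint sets of users, and together they serve almost everyone. In $\mathcal I^-$ they overlap heavily. Matching moments makes the two cases identical on any $o(\sqrt K)$ challengers. In $\mathcal I^-$, the loss grows at least linearly with the number of replaced answers, so every experiment large enough to be informative is unsafe. ∎

**Failure beyond the threshold.** A gap remains above $1/\sqrt K$.

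**Theorem 3.5.** *There are absolute constants $c,c'>0$ such that, for $K^{-1/2}\le\delta\le1/8$,*

$$
1-\rho(K,\delta)\ge c\left(e^{-c'\delta^2K}+\frac1{\delta K}\right).
$$

**Theorem 3.6.** *If $\delta<1-1/K$, there is an instance on which every $\delta$-safe algorithm suffers optimization failure with probability at least $1-\beta$.*

*Proof Sketch.* The exponential term again comes from matching moments. The other term comes from *anchors*, answers that carry so much utility that removing one might be unsafe. Their users slightly prefer them to every challenger, so they never reveal whether the challengers would jointly serve them. The anchors therefore stay, and waste $\Omega(1/\delta)$ prompts. A single anchor gives Theorem 3.6. ∎

The full proofs are in Appendix C.

## 4 Safe Retraining

We now give the algorithms. They use only bandit feedback and allow arbitrary tie-breaking. Rewards may be noisy unless stated otherwise. With probability at least $1-\beta$, each algorithm is safe and commits, after finitely many rounds, to a policy that meets its guarantee and has utility at least $V_0$. It therefore also avoids long-run deterioration in the sense of [FM].

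**One experimental prompt.** Classical local search can be run safely by always experimenting at the prompt with the smallest *total* reward.

**Theorem 4.1.** *If $\delta>1/K$, then $\rho(K,\delta)\ge K/(2K-1)$.*

**Evaluating a model without deploying it.** Our main algorithm gets past local optima. Its number of rounds and its running time may be exponential in $K$.

**Theorem 4.2.** *For all $\delta\in(0,1)$,*

$$
1-\rho(K,\delta)\le64\,e^{-\delta^2K/4800}+\frac{23\ln(4K/\beta)}{\delta K}.
$$

*Proof Sketch.* Free the $r\approx\delta K/6$ least valuable prompts. Call a point of $I\times[0,1]$ *visible* if all the remaining initial answers that cover it can be withdrawn together within the budget. Call it *hidden* otherwise. Let $F(X)$ be the measure of the visible points covered by $X$.

Möbius inversion over safe withdrawals gives $F(R)$ for all $|R|\le r$. Extrapolation then gives $F(X)$ for all $|X|\le K$, with relative error $O(e^{-\Omega(\delta^2K)})$. We do not try to learn about hidden points. Each of them is covered by a heavy set of initial answers, so a random *reserve* of $O(\log(K/\beta)/\delta)$ initial answers covers almost all of them. We maximize the estimate of $F$ over the other prompts, and switch to the result in a single round. ∎

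The same estimator can be made efficient.

**Theorem 4.3.** *Fix $\delta,\varepsilon\in(0,1)$. For all $K\ge K_0(\delta,\varepsilon,\beta)$, some $\delta$-safe algorithm attains ratio $1-1/e-\varepsilon$. With probability at least $1-\beta$, it commits to such a policy after a number of rounds and arithmetic operations polynomial in $K,m,n,1/V_0$. The degree of the polynomial depends on $\delta,\varepsilon,\beta$.*

Maximum coverage is the special case of $0/1$ rewards. So the constant $1-1/e$ in Theorem 4.3 cannot be improved unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Feige, 1998).

**Deterministic rewards.** The threshold in Theorem 3.6 is exact.

**Theorem 4.4.** *Let $\delta\ge1-1/K$. On instances with deterministic rewards, some deterministic algorithm deploys only safe policies and eventually commits to an optimal one.*

*Proof.* The initial data reveal $V(\{a\})$ for every $a$, and the first round reveals $V_0$. Deploy each set $X$ with $|X|\le K$ and $\sum_{a\in X}V(\{a\})\ge V_0$, and then commit to the best. Each such set has $V(X)\ge\max_{a\in X}V(\{a\})\ge V_0/K$. By subadditivity, every optimal set is among them. ∎

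Finally, the obstruction below $1/\sqrt K$ needs a rich population.

**Proposition 4.5.** *On instances with deterministic rewards and $\lfloor\delta K/6\rfloor\ge\log_2(2nm+2)$, some $\delta$-safe algorithm attains ratio $1-23\ln(4K/\beta)/(\delta K)$.*

The main algorithm is summarized in Appendix A. The remaining proofs are in Appendix D.

# Appendices

## A Safe Retraining: A Summary

The main algorithm has integer parameters $\ell,d\ge1$ and real parameters $\xi,\eta\in(0,1]$, subject to

$$
\eta\ge2e^{-\delta d/100}+e^{4d-\delta K/6}.\tag{1}
$$

Put $r=\lfloor\delta K/6\rfloor$, $\kappa=\ln(4/(\beta\xi))$ and $S=\pi^1([K])$. For weights indexed by prompts, write $w(D)=\sum_{p\in D}w_p$. Measurements are defined in Appendix B.

1. **Measure.** Find $v$ with $v\le V_0\le2v$. Measure $\pi^1$ to accuracy $v/(2K)$, and set $w_p=\hat w_p+v/(2K)$.
2. **Free prompts.** Let $D_0$ be the $r$ prompts of smallest $w_p$, and let $P=[K]\setminus D_0$. For $p\in P$, put $s_p=2w_p/(\delta v)+1/\ell$. Call $D\subseteq P$ *small* if $s(D)\le1$.
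3. **Draw the reserve.** Select each $p\in P$ independently with probability $\min\{1,\kappa s_p\}$. Let $H$ be the set of initial answers at the selected prompts.
4. **Search.** Use the estimator $\hat F$ of Lemma D.3 to choose $Y\subseteq A$ with $|Y|\le K-|H|$. The search is exhaustive for Theorem 4.2 and greedy for Theorem 4.3.
5. **Commit.** If $\hat F(Y)\ge\hat F(S)+(8\eta+2\xi)v$, deploy $Y\cup H$ forever. Otherwise deploy $\pi^1$ forever.

To deploy a set means to deploy any policy with that range. If a step is undefined, which happens only on the failure events below, the algorithm commits to $\pi^1$.

## B Details from Preliminaries (Section 2)

**Measuring a policy.** Deploy $\pi$ for $N$ rounds. Let $\hat w_p$ be the total reward observed at prompt $p$, divided by $nN$. Let $\bar w_p$ be the same quantity with each reward replaced by its mean. Under any tie-breaking,

$$
\sum_p\bar w_p=V(\pi),\qquad V\big(\pi([K]\setminus D)\big)\ge V(\pi)-\bar w(D)\quad\text{for all }D\subseteq[K].\tag{2}
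$$

The inequality holds for each round separately, since users at prompts outside $D$ can keep their answers. It therefore holds on average.

A measurement has *accuracy $\alpha$* if $|\hat w_p-\bar w_p|\le\alpha$ for all $p$, and the estimate $\sum_p\hat w_p$ is within $\alpha$ of $V(\pi)$.

**The accuracy event.** Our algorithms make two kinds of estimation calls: measuring a policy, and sampling a $[0,1]$-valued random variable to approximate its mean. By the Azuma–Hoeffding inequality, $N=O(\alpha^{-2}\log(Kk/\beta))$ rounds or samples give the $k$-th call accuracy $\alpha$, except with conditional probability $\beta/(2k(k+1))$. So all calls are accurate with probability at least $1-\beta/2$. Appendix D works on this event.

**Finding the scale.** Measure $\pi^1$ to accuracies $\alpha=1/2,1/4,\dots$ until the estimate is at least $3\alpha$. This happens at the latest when $\alpha\le V_0/4$. Let $v$ be the estimate minus $\alpha$. Then $v\le V_0\le v+2\alpha\le2v$.

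## C Proofs for Optimization Failures (Section 3)

We describe instances by classes of intents with rational masses. Multiplying by a common denominator gives finite instances. Twins have equal total mass and only ratios of utilities matter, so we do not normalize.

*Group $p$* consists of the intents with initial prompt $p$. The answers are the *incumbents* $b_1,\dots,b_K$ and the *challengers* $a_1,\dots,a_K$. Let $X^\circ=\{a_1,\dots,a_K\}$. Unspecified rewards are zero. In every construction the initial model will be $\pi^1(p)=b_p$.

### C.1 Proof of Theorem 3.3

Take rationals $\theta\in(0,1-\delta K)$ and $\tau\in(0,1)$, with $\tau$ so small that $1-\theta>\delta K(1+\tau K\theta)$. Each group has *old* intents of mass $1$ and *new* intents of mass $K\theta$. Answer $b_p$ gives $1$ to the old intents of group $p$ and $\tau$ to its new intents.

- In $\mathcal I^+$, the new intents of each group form $K$ parts of mass $\theta$, and $a_j$ gives $1$ to part $j$.
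- In $\mathcal I^-$, all challengers give $1$ to the same mass $\theta$ of old intents in each group.

For each group and each answer, the multiset of rewards is the same in both instances. So the initial data agree. Since $\theta<1$, we have $\pi^1(p)=b_p$ and $V_0=K(1+\tau K\theta)$.

In $\mathcal I^-$, the initial model gives every intent its highest reward. A policy that omits an incumbent loses at least $1-\theta>\delta V_0$. So safe policies merely permute the incumbents. Each group then follows its own incumbent, and the full feedback agrees. Thus the instances are twins.

Since $V^+(X^\circ)=K^2\theta$, Lemma 3.2 gives $\rho\le(1+\tau K\theta)/(K\theta)$. Let $\tau\to0$, and then $\theta\to1-\delta K$. ∎

### C.2 Matching Moments

A *pair of order $r$* consists of rational probability distributions $\phi^+,\phi^-$ on $[K]$ with equal moments up to degree $r$. Put $\gamma^\pm=\sum_s\phi^\pm(s)/s$.

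For rational $\theta\in(0,1]$, define a law $Q^\pm_\theta$ for a random set $J\subseteq[K]$. Its size is $s\ge1$ with probability $\theta\phi^\pm(s)/s$, and is $0$ otherwise. Given its size, $J$ is uniform.

**Lemma C.1.** *Under $Q^\pm_\theta$, we have $\Pr[j\in J]=\theta/K$ and $\Pr[J\ne\emptyset]=\theta\gamma^\pm$. If $|R|\le r+1$, then $J\cap R$ has the same law under $Q^+_\theta$ and $Q^-_\theta$.*

*Proof.* For $|R|=k\ge1$,

$$
\Pr[R\subseteq J]=\theta\sum_s\phi^\pm(s)\,\frac{(s-1)\cdots(s-k+1)}{K(K-1)\cdots(K-k+1)}.
$$

This equals $\theta/K$ for $k=1$, and in general it depends only on moments of degree at most $k-1$. Inclusion–exclusion gives the last claim. The formula for $\Pr[J\ne\emptyset]$ is immediate. ∎

**Lemma C.2.** *Let $L,r\ge1$ be integers with $1+5L^2r^2\le K$. There is a pair of order $r$ with $\gamma^+\ge1-1/L$ and $\gamma^-\le1/L$.*

*Proof.* Take the $r+2$ nodes $Z=\{0,L\}\cup\{5L^2j^2:1\le j\le r\}$. For $t\in Z$, put $\omega(t)=\prod_{t'\in Z\setminus\{t\}}(t'-t)^{-1}$. Up to a common sign, these are the weights of the divided difference on $Z$. So $\sum_t\omega(t)f(t)=0$ for every polynomial $f$ of degree at most $r$. The signs alternate along $Z$, starting with $\omega(0)>0$.

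Using $\prod_{k\in[r]\setminus\{j\}}|k^2-j^2|=(r-j)!\,(r+j)!/(2j^2)$, we get

$$
\frac{|\omega(5L^2j^2)|}{\omega(0)}=\frac{2L}{5L^2j^2-L}\cdot\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac4{5Lj^2}.
$$

Apart from $\omega(0)$, the positive weights are those with odd $j$. They sum to at most $\frac4{5L}\cdot\frac{\pi^2}8\,\omega(0)\le\omega(0)/L$.

Let $\phi^\pm$ be the normalized positive and negative parts of $s\mapsto\omega(s-1)$. The two parts have equal mass, so this is a pair of order $r$. We have $\phi^+(1)\ge1-1/L$, and $\phi^-$ is supported on $s>L$. ∎

The next lemma follows the method of Buhrman et al. (1999), with an added damping factor. It uses two classical facts about a real polynomial $f$ of degree at most $d$. Let $\mathsf T_d$ denote the Chebyshev polynomial.

- (Coppersmith and Rivlin, 1992.) There are absolute constants $c_1,c_2>0$ such that, if $d\le N$ and $|f|\le1$ at $0,1,\dots,N$, then $|f|\le c_1e^{c_2d^2/N}$ on $[0,N]$.
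- (Chebyshev.) If $|f|\le1$ on $[-1,1]$, then $|f(x)|\le\mathsf T_d(|x|)$ for $|x|\ge1$. Also, $\mathsf T_d(1+2y)\le e^{2d\sqrt y}$ for $y\ge0$.

**Lemma C.3.** *If $r+\lceil\sqrt K\rceil\le K-1$, there is a pair of order $r$ with $\gamma^+-\gamma^-\ge e^{-c_3(1+r^2/K)}$, where $c_3$ is an absolute constant.*

*Proof.* Let $E$ be the minimum of $\max_{s\in[K]}|1/s-f(s)|$ over polynomials $f$ of degree at most $r$, and let $f$ attain it. Put $k=\lceil\sqrt K\rceil$ and

$$
\Phi(s)=\frac{K\,\big(1-\mathsf T_k(1-2s/K)\big)}{2k^2s}.
$$

This is a polynomial of degree $k-1$. It satisfies $\Phi(0)=1$, because $\mathsf T_k'(1)=k^2$. It also satisfies $0\le\Phi(s)\le1/s$ on $(0,K]$.

So $(1-sf(s))\Phi(s)$ has degree at most $d=r+k$, equals $1$ at $s=0$, and is bounded in absolute value by $E$ on $[K]$. Apply both facts to the interval $[1,K]$, with $N=K-1$:

$$
1\le E\,c_1\exp\big(c_2d^2/N+2d/\sqrt N\big).
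$$

Hence $E\ge e^{-c_3(1+r^2/K)}$ for a suitable $c_3$.

By linear programming duality, there is a rational vector $\phi$ on $[K]$ that is orthogonal to all polynomials of degree at most $r$, with $\|\phi\|_1=1$ and $\sum_s\phi(s)/s=E$. Let $\phi^\pm$ be twice its positive and negative parts. Then $\gamma^+-\gamma^-=2E$. ∎

**The split instance.** Each group has an old class and a new class, each of mass $1/K$. Answer $b_p$ gives $1$ to the old class of group $p$. Each intent carries a set $J\subseteq[K]$, and $a_j$ gives it $1$ if $j\in J$. One law of $J$ is used within every old class, and one within every new class.

Suppose that each of these laws has $\Pr[j\in J]<1/2$ for all $j$. Suppose also that its marginals on any $r+1$ coordinates are the same in $\mathcal I^+$ and $\mathcal I^-$. Then the initial data agree, $\pi^1(p)=b_p$, and $V_0=1$.

Moreover, **any policy that omits at most $r$ incumbents produces the same full feedback in both instances.** Indeed, such a policy uses at most $r$ challengers. An intent's prompt, together with its reward for any one further answer, is then determined by its class and by at most $r+1$ coordinates of $J$.

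### C.3 Proof of Theorem 3.4

Let $L=\lfloor(10\delta^2K)^{-1/4}\rfloor$. If $L\le5$, the claimed bound exceeds $1$. So assume $L\ge6$, and put $\varepsilon=1/L$, $\theta=1-2\varepsilon$ and $r=\lfloor\delta KL\rfloor\ge1$. We have $5L^2r^2\le5L^4\delta^2K^2\le K/2$, so Lemma C.2 applies. Take the split instance with the resulting law $Q^\pm_\theta$ in all classes.

Consider a policy that omits $xK$ incumbents, and hence uses at most $xK$ challengers. Let $q$ be the probability under $Q^-_\theta$ that $J$ contains the index of one of these challengers. By Lemma C.1, $q\le\theta\min\{x,\varepsilon\}$. Therefore

$$
V^-=1-x+(1+x)q\le1-x+\theta(1+\varepsilon)x\le1-\varepsilon x.
$$

So the initial model is optimal in $\mathcal I^-$, and a safe policy omits at most $\lfloor\delta K/\varepsilon\rfloor=r$ incumbents. Thus the instances are twins.

Finally, $V^+(X^\circ)=2\theta\gamma^+\ge2(1-3\varepsilon)$. Lemma 3.2 gives $\rho\le\frac1{2(1-3\varepsilon)}\le\frac12+3\varepsilon$. Since $\varepsilon\le\frac76(10\delta^2K)^{1/4}$, the theorem follows. ∎

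### C.4 Anchors and the Proof of Theorem 3.6

**Lemma C.4.** *Let $1\le h<K$ be an integer and let $g\in(0,1)$ be rational. Suppose that*

$$
\Gamma:=\frac{1-1/K}h-g>\delta\big(1+(K-h)g\big).
$$

*Then there are twins with $V_0=1+(K-h)g$ and $V^+(X^\circ)=V_0+(h-\frac12)g$.*

*Proof.* Each group $p\le h$ has *anchored* intents of mass $1/h$. Each group $p>h$ has *filler* intents of mass $g$. Answer $b_p$ gives $1$ to the anchored or filler intents of group $p$. In addition, for each $j$, every group has intents of mass $g/K$ that get $1$ from $a_j$ only.

Split the anchored intents of each group into $K$ equal parts. In $\mathcal I^+$, answer $a_j$ gives $1-g/2$ to part $j$. In $\mathcal I^-$, every challenger gives $1-g/2$ to part $1$.

The initial data agree. In a group $p>h$, a challenger has total reward $g/K<g$. In a group $p\le h$, its total reward is less than $1/(hK)+g/K<1/h$, because $g<1/h$. So $\pi^1(p)=b_p$, and $V_0$ is as stated.

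Consider a policy in $\mathcal I^-$ that omits $k$ of the anchors $b_1,\dots,b_h$. The anchored intents get at most $1-k(1-1/K)/h$ in total. The policy has at most $K-h+k$ answers other than anchors, and each gives at most $g$ to the remaining intents. So $V^-\le V_0-k\Gamma$. Hence the initial model is optimal, and safe policies keep all the anchors.

Under such a policy, the anchored intents of group $p$ all choose the first prompt showing $b_p$. For each answer, their multiset of rewards is the same in both instances. All other intents are identical in both instances. So the instances are twins. Finally, $V^+(X^\circ)=1-g/2+Kg$. ∎

*Proof of Theorem 3.6.* Take $h=1$. Since $\delta<1-1/K$, Lemma C.4 applies for small $g$. By Lemma 3.2, with probability at least $1-\beta$, every round on $\mathcal I^+$ is at least $g/2$ below the optimum. ∎

### C.5 Proof of Theorem 3.5

The assumptions give $K\ge64$ and $1/K\le\delta^2$.

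**The polynomial term.** Take $g=1/K$ and $h=\lfloor1/(8\delta)\rfloor$, so that $1/(16\delta)\le h<K$. Then $\Gamma\ge4\delta-\delta^2>2\delta$, so Lemma C.4 applies. Since $V^+(X^\circ)\le2$, Lemma 3.2 gives

$$
1-\rho\ge\frac{h-1/2}{2K}\ge\frac1{64\,\delta K}.\tag{3}
$$

**The exponential term.** Apply Lemma C.3 with $r=\lfloor4\delta K\rfloor\le K/2$. Put

$$
q^\pm=\frac{\gamma^\pm}8,\qquad\theta=1-\frac{q^++q^-}2,\qquad\zeta=\frac{q^+-q^-}2.
$$

Since $\delta^2K\ge1$, we have $e^{-c_4\delta^2K}\le\zeta\le1/16$ for an absolute constant $c_4$.

Suppose first that $\zeta>\delta$. Take the split instance in which new classes use $Q^\pm_{1/8}$. In old classes, let $J$ be a uniform singleton with probability $\theta$, and empty otherwise. Then $V^+(X^\circ)=\theta+q^+=1+\zeta$. A policy that omits $xK$ incumbents satisfies

$$
1-V^-\ge x-\theta x^2-\min\{x/8,\,q^-\}.
$$

For $x\le1/2$, the right side is at least $x/4$. For $x\in[1/2,1]$, it is at least the concave function $x-\theta x^2-q^-$. This function is at least $1/8$ at $x=1/2$ and equals $\zeta$ at $x=1$, so it is at least $\zeta>\delta$ throughout.

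Hence the initial model is optimal in $\mathcal I^-$, and safe policies omit at most $r$ incumbents. The instances are twins, and $1-\rho\ge\zeta/(1+\zeta)\ge\frac12e^{-c_4\delta^2K}$.

Suppose instead that $\zeta\le\delta$. Then $e^{-(c_4+1)\delta^2K}\le\delta e^{-\delta^2K}\le1/(\delta K)$, and (3) applies.

In both cases $1-\rho\ge\frac1{64}e^{-(c_4+1)\delta^2K}$. Averaging this bound with (3) proves the theorem. ∎

## D Proofs for Safe Retraining (Section 4)

Throughout, we work on the accuracy event of Appendix B, and $v\le V_0\le2v$.

### D.1 Proof of Theorem 4.1

Fix $\varepsilon>0$, and let $\alpha=v\min\{(\delta-1/K)/2,\ \varepsilon/(7K)\}$. Start from $\pi=\pi^1$ and repeat the following, with all measurements to accuracy $\alpha$. Measure $\pi$, and let $p$ minimize $\hat w_p$. For each $a\in A$, measure the policy obtained by putting $a$ at prompt $p$. If one of these estimates exceeds that of $\pi$ by more than $3\alpha$, adopt that policy. Otherwise commit to $\pi$.

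Each adoption gains more than $\alpha$. So the process stops, and $V(\pi)\ge V_0$ throughout. Let $X=\pi([K]\setminus\{p\})$. We have $\bar w_p\le V(\pi)/K+2\alpha$, so (2) gives

$$
V(X)\ge(1-1/K)V(\pi)-2\alpha\ge(1-\delta)V_0.
$$

Every tested policy contains $X$, and is therefore safe.

At termination, $V(X\cup\{a\})\le V(\pi)+5\alpha$ for all $a$. By submodularity, some $a$ has $V(X\cup\{a\})\ge V(X)+(V^*-V(X))/K$. Hence

$$
V(\pi)+5\alpha\ge(1-1/K)^2V(\pi)-2\alpha+V^*/K.
$$

This rearranges to $V(\pi)\ge\frac K{2K-1}(V^*-7K\alpha)\ge\frac K{2K-1}(1-\varepsilon)V^*$. ∎

### D.2 Visible and Hidden Points

We now analyze the algorithm of Appendix A. Step 1 gives $\bar w_p\le w_p\le\bar w_p+v/K$, so $w([K])\le3v$. Consequently,

$$
w(D_0)\le\delta v/2,\qquad s(P)\le6/\delta+K/\ell.
$$

Every small set $D$ has $w(D)\le\delta v/2$ and $|D|\le\ell$. Subsets of small sets are small.

For a point $\omega\in I\times[0,1]$, let $C(\omega)=\{p\in P:\pi^1(p)\text{ covers }\omega\}$. Call $\omega$ *visible* if $C(\omega)$ is small, and *hidden* otherwise. Let $F(X)$ be the measure of the visible points covered by $X$. Let $M$ be the measure of the hidden points, and let $F^*=\max_{|X|\le K}F(X)$. The empty set is small, so $S$ covers every hidden point. Therefore

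$$
V_0=F(S)+M,\qquad V^*\le F^*+M.\tag{4}
$$

**Lemma D.1.** *For small $D$ and $R\subseteq A$ with $|R|\le r$, the set $X_{D,R}=\pi^1(P\setminus D)\cup R$ has size at most $K$ and is safe. Moreover,*

$$
F(R)=\sum_{C\text{ small}}\ \sum_{D\subseteq C}(-1)^{|C\setminus D|}\big(V(X_{D,R})-V(X_{D,\emptyset})\big),\tag{5}
$$

*and this sum has at most $(2K+1)^\ell$ terms.*

*Proof.* The size bound holds because $|P|=K-r$. By (2), $V(X_{D,R})\ge V_0-w(D_0)-w(D)\ge(1-\delta)V_0$.

The difference $V(X_{D,R})-V(X_{D,\emptyset})$ is the measure of the points covered by $R$ with $C(\omega)\subseteq D$. By Möbius inversion, the inner sum in (5) is the measure of the points covered by $R$ with $C(\omega)=C$. Summing over small $C$ gives $F(R)$.

A pair $(C,D)$ can be encoded by $\ell$ entries, each either blank or a prompt with one extra bit. This bounds the number of terms. ∎

### D.3 Extrapolation

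Let $y=\delta/50$. For $j\in[d]$, put $y_j=y(d+j)/(2d)$ and $u_j=1-y_j$.

**Lemma D.2.** *There are explicit reals $\lambda_1,\dots,\lambda_d$ with $\sum_j|\lambda_j|\le e^{4d}$ such that, for every integer $k\ge1$,*

$$
\Big|\sum_j\lambda_j(1-u_j^k)-1\Big|\le2e^{-\delta d/100}.
$$

*Proof.* Consider the scaled Blaschke product

$$
\Psi(z)=\prod_{j=1}^d\frac{u_j(u_j-z)}{1-u_jz}.
$$

It is analytic on the closed unit disk. On the unit circle, its modulus is $\prod_ju_j\le e^{-\delta d/100}$. By Cauchy's estimate, each of its Taylor coefficients at $0$ obeys the same bound.

The function $\Psi$ tends to $1$ at infinity and has simple poles at the points $1/u_j$. Partial fractions give

$$
1-\Psi(z)=\sum_j\frac{\lambda_j}{1-u_jz},\qquad\lambda_j=(1-u_j^2)\prod_{i\ne j}\frac{u_i(1-u_iu_j)}{u_i-u_j}.
$$

Compare Taylor coefficients. The sum $\sum_j\lambda_j$ is within $e^{-\delta d/100}$ of $1$. For $k\ge1$, the sum $\sum_j\lambda_ju_j^k$ is within $e^{-\delta d/100}$ of $0$. Subtracting gives the error bound.

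Finally, $1-u_iu_j\le2y$ and $|u_i-u_j|=y|i-j|/(2d)$. Hence

$$
\sum_j|\lambda_j|\le\sum_j\frac{(4d)^{d-1}}{(j-1)!\,(d-j)!}=\frac{(8d)^{d-1}}{(d-1)!}\le(8e)^d\le e^{4d}.\qquad∎
$$

**Lemma D.3 (Safe evaluation).** *For any $X$ with $|X|\le K$, the designer can use only safe policies to compute $\hat F(X)$ with*

$$
|\hat F(X)-F(X)|\le\eta\,(F(X)+v)\le2\eta V^*.\tag{6}
$$

*Up to the logarithmic factors of Appendix B, the cost in rounds and operations is polynomial in $n$, $(2K+1)^\ell$, $e^d$, $1/\eta$ and $1/v$.*

*Proof.* Let $R_j$ contain each element of $X$ independently with probability $y_j$. A point covered by exactly $k$ elements of $X$ is covered by $R_j$ with probability $1-u_j^k$. Integrating Lemma D.2 over the visible points covered by $X$ gives

$$
\Big|\sum_j\lambda_j\,\mathbb E[F(R_j)]-F(X)\Big|\le2e^{-\delta d/100}F(X).
$$

Since $r+1>\delta K/6$ and $6e/50<1/e$,

$$
\Pr[|R_j|>r]\le\binom K{r+1}y^{r+1}\le\Big(\frac{eKy}{r+1}\Big)^{r+1}\le e^{-\delta K/6}.
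$$

Let $Z_j=F(R_j)\mathbf 1\{|R_j|\le r\}$. Since $F(R_j)\le F(X)$, replacing each $F(R_j)$ by $Z_j$ changes the sum by at most $e^{4d-\delta K/6}F(X)$. By (1), $\sum_j\lambda_j\mathbb E[Z_j]$ is within $\eta F(X)$ of $F(X)$.

It remains to estimate each $\mathbb E[Z_j]$ within $\alpha=\eta ve^{-4d}$. Sample enough copies of $R_j$ that the sample mean of $Z_j$ has accuracy $\alpha/2$. For each sampled $R$ with $|R|\le r$, evaluate (5) by measuring each set in it to accuracy $\alpha/(4(2K+1)^\ell)$. This gives $F(R)$ within $\alpha/2$, and it is safe by Lemma D.1. Combining the estimates with the weights $\lambda_j$ adds an error of at most $\eta v$. ∎

### D.4 The Reserve and the Final Switch

Put $\Lambda=\kappa(6/\delta+K/\ell)$.

**Lemma D.4.** *Except with probability $\beta/2$ over Step 3, we have $|H|\le3\Lambda$, and $H$ covers hidden points of measure at least $(1-\xi)M$.*

*Proof.* A hidden point has $s(C(\omega))>1$. So $H$ misses it with probability at most $e^{-\kappa}=\beta\xi/4$. By Markov's inequality, the missed measure exceeds $\xi M$ with probability at most $\beta/4$.

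The number of selected prompts is a sum of independent indicators with mean at most $\Lambda$. It exceeds $3\Lambda$ with probability at most $e^{(e-1)\Lambda-3\Lambda}\le e^{-\kappa}\le\beta/4$. ∎

This event and the accuracy event hold together with probability at least $1-\beta$. We assume both from now on.

**Lemma D.5.** *Suppose $3\Lambda<K$. Whichever $Y$ is chosen in Step 4, the utility $V_\infty$ of the committed policy satisfies*

$$
V_\infty\ge V_0\qquad\text{and}\qquad V_\infty\ge F(Y)+M-(12\eta+2\xi)V^*.
$$

*In particular, every policy that the algorithm deploys is safe.*

*Proof.* By (4), both $F(S)$ and $M$ are at most $2v$. If $F(Y)<F(S)+2\xi v$, then $F(Y)\le4v$, and (6) gives

$$
\hat F(Y)<F(S)+(5\eta+2\xi)v\le\hat F(S)+(8\eta+2\xi)v.
$$

So if the test in Step 5 passes, then $F(Y)\ge F(S)+2\xi v$. In that case

$$
V(Y\cup H)\ge F(Y)+(1-\xi)M\ge F(S)+M=V_0,
$$

which gives both claims.

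If the test fails, then (6) gives $F(Y)\le F(S)+(12\eta+2\xi)V^*$. Both claims then follow from $V_\infty=V_0=F(S)+M$. ∎

### D.5 Proof of Theorem 4.2

Take $\ell=K$, $\xi=1/K$, $d=\lfloor\delta K/48\rfloor$ and $\eta=4e^{-\delta^2K/4800}$. Then $\kappa=\ln(4K/\beta)$ and $\Lambda\le7\kappa/\delta$. We may assume that the claimed bound is below $1$. This implies $d\ge1$, $\eta\le1$ and $3\Lambda<K$. Condition (1) holds because

$$
2e^{-\delta d/100}\le3e^{-\delta^2K/4800}\qquad\text{and}\qquad e^{4d-\delta K/6}\le e^{-\delta K/12}\le e^{-\delta^2K/4800}.
$$

Let $Y$ maximize $\hat F$ over all sets of size at most $K-|H|$. List a maximizer of $F$ as a $K$-tuple, and keep a uniformly random choice of $K-|H|$ positions. Each covered point stays covered with probability at least $1-|H|/K$. Together with (6), this shows that $F(Y)\ge(1-|H|/K)F^*-4\eta V^*$.

By Lemma D.5 and (4),

$$
\frac{V_\infty}{V^*}\ge1-\frac{|H|}K-16\eta-2\xi\ge1-64e^{-\delta^2K/4800}-\frac{23\kappa}{\delta K}.\qquad∎
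$$

### D.6 Proof of Theorem 4.3

Take $\xi=\varepsilon/22$, $\ell=\lceil\kappa/\xi\rceil$, $\eta=\xi/K$ and $d=\lceil(100/\delta)\ln(4K/\xi)\rceil$. Then $\kappa$ and $\ell$ are constants, and $e^d$ is polynomial in $K$. For large $K$, condition (1) holds and

$$
|H|\le3\Lambda\le18\kappa/\delta+3\xi K\le4\xi K<K.
$$

Build $Y$ from the empty set in $K-|H|$ steps, each adding an answer that maximizes $\hat F$. By submodularity and (6), each step turns the gap $G=F^*-F(Y)$ into at most $(1-1/K)G+4\eta V^*$. Therefore

$$
F(Y)\ge\big(1-e^{-(1-4\xi)}\big)F^*-4\xi V^*\ge(1-1/e-4\xi)F^*-4\xi V^*.
$$

Lemma D.5 and (4) now give $V_\infty\ge(1-1/e-22\xi)V^*=(1-1/e-\varepsilon)V^*$.

The algorithm evaluates $\hat F$ at most $Km+1$ times. By Lemma D.3, each evaluation has polynomial cost. ∎

### D.7 Proof of Proposition 4.5

With deterministic rewards, (5) gives $F(R)$ exactly for all $|R|\le r$. We show that these values determine $F$, by a halving argument in the spirit of Kahn et al. (1996).

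Assign to each visible point the set $J$ of answers that cover it, and assign $J=\emptyset$ to hidden points. Let $\sigma$ be the law of $J$ under $\nu$, so that $F(X)=\Pr_\sigma[J\cap X\ne\emptyset]$. Each intent contributes at most $m$ nonempty sets. So $\sigma$ has at most $nm+1$ atoms.

Let $\sigma'$ be any law with at most $nm+1$ atoms that gives the same values for all $|R|\le r$. By inclusion–exclusion, $\sigma$ and $\sigma'$ have the same marginals on any $r$ answers.

Suppose $\sigma\ne\sigma'$. Starting from the support of $\sigma-\sigma'$, repeatedly pick an answer on which the remaining sets disagree, and keep the smaller side. After at most $\log_2(2nm+2)\le r$ steps, one set remains. The marginals on the picked answers then differ, a contradiction.

So the designer can find $\sigma$ by searching over supports, and it then knows $F$ exactly. Run Steps 3–5 with $\hat F=F$, $\eta=0$, $\ell=K$ and $\xi=1/K$. Condition (1) was used only to obtain (6), which now holds trivially. The analysis of Appendices D.4 and D.5 gives the stated ratio. ∎
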